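\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cb}{\bar{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Common Randomness Generation over Slow Fading Channels with Non-Gaussian Noise:\\ The Price of an Unknown Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a single-antenna slow fading channel with Gaussian noise, the outage capacity equals the capacity $\Cb$ at the outage quantile of the gain, and it determines the outage common randomness (CR) capacity. We determine how far this extends to i.i.d.\ noise with an arbitrary known density, under an average power constraint. For every state distribution and outage level with a positive quantile, and every value $\Cb\le 1/e$, we find the worst-case ratio of $\Cb$ to the outage capacity up to absolute constant factors. It is governed by a weighted covering number of the state distribution. If the gain has a density, as in Rayleigh fading, the worst-case ratio grows like $(\log(1/\Cb))^{1/2}$ over all noise densities and like $(\log(1/\Cb))^{1/3}$ over circularly symmetric ones. For a regular state distribution of dimension $d$, the exponent over all noise densities is $d/(d+2)$. For gains with a bounded density, each of the exponents $1/2$ and $1/3$ is attained at vanishing power by one fixed noise density, arbitrarily close to the Gaussian in total variation. The same orders hold for the outage CR capacity of non-constant finite sources with a strictly positive joint distribution.
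\end{abstract}

\begin{IEEEkeywords}
Common randomness, slow fading, outage capacity, non-Gaussian noise, channel state information.
\end{IEEEkeywords}

\section{Introduction}
Two terminals hold common randomness (CR) when each can compute a random variable and the two results agree with high probability. Such agreement is the first step in extracting a secret key \cite{maurer}, and it raises the rates available for identification \cite{AD,AC}. Ahlswede and Csisz\'ar \cite{AC} found the largest CR rate $F(R)$ obtainable from correlated discrete sources and a one-way link of rate $R$. A recent survey is \cite{survey}.

Ezzine, Wiese, Deppe and Boche \cite{EWDB} replaced the link by a single-antenna slow fading channel with Gaussian noise of variance $\sigma^2$, power $P$ and an arbitrarily distributed gain $G$. They showed that its $\eta$-outage capacity and $\eta$-outage CR capacity are
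\begin{equation}\label{eq:gauss}
C_\eta=\Cb,\qquad C_{\eta,CR}=F(\Cb).
\end{equation}
Here $\Cb=\log(1+P\gamma_0^2/\sigma^2)$ is the capacity at the $\eta$-quantile $\gamma_0$ of $|G|$. Thus the sender loses nothing by not knowing the gain. The reason is that Gaussian channels are ordered by degradedness. Later work treats multiple antennas \cite{EWDB2,EWDB3}, again with Gaussian noise. The finite block-length analysis in \cite{YDKP} and the worst-case analysis of expected capacity in \cite{YLST} also assume Gaussian noise.

The quantity $\Cb$ makes sense for any noise, but degradedness may fail. General formulas for outage capacity are known when the receiver knows the state \cite{EGL}. They do not say how far $C_\eta$ can fall below $\Cb$. The closest bound known to us follows from the work of Zamir and Erez \cite{ZE}. They proved that a Gaussian input loses at most half a bit per real dimension under any additive noise, which yields $C_\eta\ge\Cb-\log2$. This says nothing when $\Cb$ is below one bit, which is the typical situation at low power or small outage probability. In that regime, Verd\'u \cite{verdu} showed that on-off signalling attains the capacity per unit energy of a known channel. We are not aware of earlier sharp bounds on the ratio $\Cb/C_\eta$.

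Our main contribution is to determine the worst case of this ratio over all noise densities with a given $\Cb=e^{-\ell}$, $\ell\ge1$. We do so up to absolute constant factors, for each state distribution and outage level with $\gamma_0>0$. When $G$ has a density, the answer is of order $\ell^{1/2}$, or $\ell^{1/3}$ if the noise is circularly symmetric. No state distribution has a larger order. We also identify the state distributions for which $C_\eta$ stays within a constant factor of $\Cb$ for all noise densities, and we transfer the bounds to CR generation.

The following example explains the exponents. Take standard Gaussian noise and lower its density by the factor $e^{-\ell}$ on a unit disc at distance $r$ from the origin. A sender who knows $G$ can aim rare pulses at this hole and obtain about $\ell/r^2$ nats per unit energy. If $G$ is unknown and ranges over a $d$-dimensional set, only a fraction of about $r^{-d}$ of the pulses hit. Alternatively, the sender can ignore the hole and obtain about one nat per unit energy. The two options balance at $\ell=r^{d+2}$, where the loss is $\ell^{d/(d+2)}$. Our converse shows that no code does better on such noise. Our direct part shows that no noise is worse: whenever the Gaussian input performs badly, a smoothed version of the noise must have a hole that is wide enough to be hit.

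\textit{Paper outline:} Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:coding} proves a coding theorem for general noise. Section~\ref{sec:main} establishes the worst-case loss, and Section~\ref{sec:fixed} constructs a fixed noise density that attains it. The corollaries are proved in Section~\ref{sec:cor}, and Section~\ref{sec:concl} concludes.

\textit{Notation:} Logarithms are natural. We identify $\C$ with $\mathbb R^2$, write $\|\cdot\|$ for the norm of $L^2(\C)$ and $D(\cdot\|\cdot)$ for relative entropy, and put $a_+=\max\{a,0\}$. The variable $N$ has density $\varphi(z)=e^{-|z|^2}/\pi$ and is independent of the noise and of the other inputs. For a density $h$, we set $h_x(z)=h(z-x)$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The constants $c_1,c_2,c_3$ are also absolute. Constants in $O$, $\Omega$ and $\Theta$ may depend on the state distribution and on $\eta$, and on the source in statements about CR.

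\section{System Model, Definitions and Main Results}\label{sec:model}
\subsection{System Model}
Terminals $A$ and $B$ observe $X^n$ and $Y^n$, respectively. These are $n$ independent copies of a pair $(X,Y)$ with finite alphabets. Terminal $A$ reaches Terminal $B$ through the channel
\[
z_i=Gt_i+\xi_i,\quad i=1,\dots,n,\qquad\text{subject to}\qquad \frac1n\sum_{i=1}^n|t_i|^2\le P,
\]
where $P>0$. The $\xi_i$ are independent copies of a complex random variable $\xi$ with density $f$. We impose no moment or smoothness condition on $f$. The sources, the complex gain $G$ and the noise are mutually independent. Both terminals know $f$ and the distribution of $G$, and neither knows the value of $G$.

In a CR-generation protocol, Terminal $A$ computes from $X^n$ a variable $K$ with alphabet $\mathcal K$ and an input block $T^n$ that obeys the power constraint. Terminal $B$ computes $L\in\mathcal K$ from $Y^n$ and the output block $Z^n$. In \cite{EWDB}, Terminal $B$ must first decode a message from $Z^n$. Our achievability proofs use protocols of that form, and our converses cover all protocols.

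\subsection{Rates and Capacities}
Fix $0\le\eta<1$. The first two definitions follow \cite{EWDB}.

\begin{definition}
The $\eta$-outage CR capacity $C_{\eta,CR}$ is the supremum of the numbers $H$ with the following property. There is a constant $c$ such that, for all $\alpha,\delta>0$ and all large $n$, some protocol satisfies
\[
\Pb\big[\Pb[K\ne L\mid G]\le\alpha\big]\ge1-\eta,\qquad |\mathcal K|\le e^{cn},\qquad \tfrac1nH(K)>H-\delta .
\]
\end{definition}

\begin{definition}
Let $e(\Gamma,g)$ be the maximum error probability at gain $g$ of a code $\Gamma$ whose codewords obey the power constraint and whose decoder does not depend on $g$. The $\eta$-outage capacity $C_\eta$ is the supremum of the numbers $R$ such that, for all $\theta,\delta>0$ and all large $n$, some code of length $n$ satisfies
\[
\tfrac1n\log|\Gamma|\ge R-\delta,\qquad \Pb[e(\Gamma,G)\le\theta]\ge1-\eta .
\]
\end{definition}

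An \emph{input} is a complex random variable $T$, independent of $\xi$, with $\E|T|^2\le P$. We put
\[
I_g(T)=I(T;gT+\xi),\qquad \gamma_0=\sup\{\gamma:\Pb[|G|<\gamma]\le\eta\},\qquad \Cb=\sup_T I_{\gamma_0}(T).
\]
\emph{Throughout the paper we assume that $\gamma_0>0$.} By \cite[Lemma~1]{EWDB}, $\Pb[|G|\ge\gamma_0]\ge1-\eta$. A sender who knew $G$ could therefore achieve $\Cb$ by multiplying the codeword by $\gamma_0/G$ whenever $|G|\ge\gamma_0$.

The function of Ahlswede and Csisz\'ar \cite{AC} is
\[
F(R)=\max\{I(U;X):\ U-X-Y\text{ is a Markov chain},\ I(U;X)-I(U;Y)\le R\}.
\]
It is nondecreasing, concave and continuous on $[0,\infty)$. It equals $H(X)$ for $R\ge H(X|Y)$, and we set $F(\infty)=H(X)$.

We treat two classes of noise together. Let $\cF_2$ consist of all densities on $\C$, and $\cF_1$ of the circularly symmetric ones. Set
\[
\Delta_2(z)=|z-1|,\qquad \Delta_1(z)=\big||z|-1\big| .
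\]
The next definition measures the cost of inverting an unknown gain by trying several precoders.

\begin{definition}\label{def:rho}
Fix $k\in\{1,2\}$. For $\delta>0$ and $B\ge1$, a finite set $\cT\subset\C$ is a \emph{$(\delta,B)$-list} if
\[
\Pb\big[\,|G|\ge B\gamma_0\ \text{ or }\ \Delta_k(Gt)\le\delta\text{ for some }t\in\cT\,\big]\ge1-\eta .
\]
Its \emph{energy} is $\gamma_0^2\sum_{t\in\cT}|t|^2$. Let $E_k(\delta,B)$ be the infimum of the energies of all $(\delta,B)$-lists. For $\ell\ge1$, let
\begin{equation}\label{eq:rho}
\rho_k(\ell)=\inf\Big\{\rho\ge1:\ E_k\big(B\sqrt{\rho/\ell},\,B\big)\le\rho\ \text{ for all }B\ge1\Big\}.
\end{equation}
\end{definition}

The function $\rho_k$ depends only on $\eta$ and the state distribution. Since $E_k$ is nonincreasing in $\delta$, every $\rho>\rho_k(\ell)$ satisfies the condition in \eqref{eq:rho}.

\subsection{Main Results}
Theorem~\ref{thm:coding} reduces both capacities to an optimization over inputs. Its proof uses standard methods; compare \cite{EGL,EWDB}. We include it because we need the statement for every $\eta$, for unbounded gains and for a receiver that does not know $G$.

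\begin{theorem}\label{thm:coding}
For every noise density,
\begin{equation}\label{eq:formula}
C_\eta=\sup\big\{R\ge0:\ \Pb[I_G(T)\ge R]\ge1-\eta\ \text{ for some finitely valued input }T\big\}.
\end{equation}
Moreover, $0<C_\eta\le\Cb$ and $C_{\eta,CR}=F(C_\eta)$.
\end{theorem}

The central result is that $\rho_k(\ell)$ is the worst-case loss, up to absolute constants.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa\ge1$ such that the following holds for every state distribution and every $\eta$ with $\gamma_0>0$, and for all $P>0$, $k\in\{1,2\}$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] Every $f\in\cF_k$ with $e^{-\ell}\le\Cb<\infty$ satisfies $\displaystyle C_\eta\ge\frac{\Cb}{\kappa\,\rho_k(\ell)}$.
\item[(b)] Some smooth positive $f\in\cF_k$ with $\Cb=e^{-\ell}$ satisfies $\displaystyle C_\eta\le\frac{\kappa\,\Cb}{\rho_k(\ell)}$.
\end{enumerate}
\end{theorem}

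For $0<d\le2$, call the state distribution \emph{$d$-regular} if it has compact support and $\Pb[|G-g|\le s]=\Theta(s^d)$, uniformly over $g$ in the support and $0<s\le1$. A gain with constant modulus and uniform phase has $d=1$. Self-similar Cantor measures give every $d\in(0,2)$.

\begin{corollary}\label{cor:rho}
The function $\rho_k$ has the following properties.
\begin{enumerate}
\item[(a)] For every state distribution, $\rho_k(\ell)\le9\,\ell^{k/(k+2)}$.
\item[(b)] If $G$ has a density on $\C$, then $\rho_2(\ell)=\Theta(\ell^{1/2})$ and $\rho_1(\ell)=\Theta(\ell^{1/3})$.
\item[(c)] If the state distribution is $d$-regular, then $\rho_2(\ell)=\Theta(\ell^{d/(d+2)})$.
\item[(d)] $\rho_2$ is bounded if and only if some countable set $\mathcal A\subset\C\setminus\{0\}$ satisfies $\Pb[G\in\mathcal A]\ge1-\eta$ and $\sum_{g\in\mathcal A}|g|^{-2}<\infty$.
\end{enumerate}
\end{corollary}

The noise in Theorem~\ref{thm:main}(b) depends on $\ell$ and on the channel parameters. For gains with a bounded density, including Rayleigh and Rice fading, one density suffices.

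\begin{theorem}\label{thm:fixed}
Let $k\in\{1,2\}$ and $\varepsilon>0$. There is a smooth positive $f\in\cF_k$, with $f\le2\varphi$ and within total variation distance $\varepsilon$ of $\varphi$, that has the following property. For every $G$ with a bounded density on $\C$ and every $\eta\in(0,1)$,
\[
C_\eta=\Theta(P)\qquad\text{and}\qquad \Cb=\Theta\Big(P\,\big(\log\tfrac1P\big)^{k/(k+2)}\Big)\qquad\text{as }P\to0 .
\]
\end{theorem}

Finally, we compare the outage CR capacity with the value $F(\Cb)$ in \eqref{eq:gauss}. Let $\lambda=\sum_y\min_xP_{Y|X}(y|x)$. This number is positive if $P_{XY}$ is strictly positive.

\begin{corollary}\label{cor:cr}
For every source, the densities in Theorem~\ref{thm:main}(a) satisfy $C_{\eta,CR}\ge F(\Cb)/(\kappa\rho_k(\ell))$. If $\lambda>0$ and $H(X)\ge e^{-\ell}$, the density in Theorem~\ref{thm:main}(b) satisfies $C_{\eta,CR}\le\kappa F(\Cb)/(\lambda\rho_k(\ell))$. If $\lambda>0$ and $H(X)>0$, Theorem~\ref{thm:fixed} holds with $C_{\eta,CR}$ and $F(\Cb)$ in place of $C_\eta$ and $\Cb$.
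\end{corollary}

\begin{remark}
Our converse arguments condition on $G=g$. All results therefore remain true if Terminal $B$ is told $G$. The loss comes from the sender's ignorance alone.
\end{remark}

\section{Proof of Theorem \ref{thm:coding}}\label{sec:coding}
We use two known facts. First, mutual information is lower semicontinuous under weak convergence of the joint distribution \cite{posner}. Second, fix finite input and output alphabets, an input distribution $p$ and numbers $0<R<R'$. Then there are codes of rate at least $R$ whose codewords have a common type tending to $p$, and whose maximum error probability tends to zero uniformly over all discrete memoryless channels $W$ with $I(p,W)\ge R'$ \cite[Ch.~10]{CK}.

\begin{lemma}\label{lem:code}
Let $T$ be any input, and let $\cS\subset\C$ be closed with $0\notin\cS$ and $\Pb[G\in\cS]\ge1-\eta$. Then $C_\eta\ge\inf_{g\in\cS}I_g(T)$.
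\end{lemma}

\begin{proof}
Let $0<R<R'<\inf_{g\in\cS}I_g(T)$. Choose measurable maps $q_m:\C\to\C$ with finite range such that $|q_m(z)|\le(1-1/m)|z|$ and $q_m(z)\to z$ uniformly on compact sets. Put $T_m=q_m(T)$. We claim that, for some $m$,
\begin{equation}\label{eq:quant}
I\big(T_m;\,q_m(\beta(T_m+\xi/g))\big)\ge R'\qquad\text{for all }g\in\cS\text{ and }|\beta-1|\le1/m .
\end{equation}
Otherwise, choose a violating pair $(g_m,\beta_m)$ for each $m$. The set $\cS$ is bounded away from zero, so $1/g_m\to a$ along a subsequence, where $a=0$ or $1/a\in\cS$. The pairs of variables in \eqref{eq:quant} then converge almost surely to $(T,T+a\xi)$, and so $I(T;T+a\xi)\le R'$. For $a\neq0$ this contradicts the choice of $R'$. It also does so for $a=0$, because $I(T;T)\ge I_g(T)$.

Fix $m$ as in \eqref{eq:quant}. The sender transmits the pilot $n^{1/4}$ and then a codeword of length $n-1$ from the codes above, with $p$ the distribution of $T_m$. Since $\E|T_m|^2<P$, the power constraint holds for large $n$. The receiver forms $\hat g=z_1/n^{1/4}$ and decodes from the symbols
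\[
q_m(z_i/\hat g)=q_m\big(\beta(t_i+\xi_i/g)\big),\qquad \beta=\big(1+\xi_1/(gn^{1/4})\big)^{-1}.
\]
The probability that $|\beta-1|\le1/m$ tends to one uniformly over $g\in\cS$. Given such a value of $\beta$, the decoder sees a discrete memoryless channel covered by \eqref{eq:quant}. Hence the maximum error probability tends to zero uniformly on $\cS$, and $C_\eta\ge R$.
\end{proof}

Let $R^*$ be the right-hand side of \eqref{eq:formula}. For finitely valued $T$, the map $g\mapsto I_g(T)$ is continuous. Indeed, translation is continuous in $L^1$, and for a fixed finite input distribution the mutual information is continuous in total variation. So for $R>0$ the set $\{g:I_g(T)\ge R\}$ is closed and omits zero. Lemma~\ref{lem:code} gives $C_\eta\ge R^*$.

If this set has probability at least $1-\eta$, a point $g$ of least modulus in it satisfies $|g|\le\gamma_0$. Then $R\le I_g(T)=I_{\gamma_0}(gT/\gamma_0)\le\Cb$, which proves $R^*\le\Cb$. For $T$ uniform on $\{\pm\sqrt P\}$, the continuous function $I_g(T)$ is positive for $g\ne0$ and tends to $\log2$ as $|g|\to\infty$. Hence $R^*>0$.

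Now let $T^n$ be a finitely valued input block, and let $T$ be a uniformly chosen coordinate of it. Memorylessness and concavity in the input distribution give
\begin{equation}\label{eq:single}
I(T^n;Z^n\mid G=g)\le nI_g(T)\qquad\text{for all }g .
\end{equation}
Take $T^n$ to be the codeword of a uniform message. By Fano's inequality, $(1-\theta)\log|\Gamma|-\log2\le nI_g(T)$ whenever $e(\Gamma,g)\le\theta$. This yields $C_\eta\le R^*$ and proves \eqref{eq:formula}.

Consider next a CR protocol and a gain $g$ with $\Pb[K\ne L\mid G=g]\le\alpha$. Fano's inequality, data processing and \eqref{eq:single} give
\[
H(K|Y^n)\le I(K;Z^n\mid Y^n,G=g)+\alpha cn+\log2\le nI_g(T)+\alpha cn+\log2 .
\]
Such gains have probability at least $1-\eta$, so $H(K|Y^n)\le nR^*+\alpha cn+\log 2$. Every function $K$ of $X^n$ satisfies $\frac1nH(K)\le F\big(\frac1nH(K|Y^n)\big)$; see \cite{AC} or \cite[Sec.~IV-A]{EWDB}. By continuity of $F$, we obtain $C_{\eta,CR}\le F(C_\eta)$.

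Conversely, let $0<R<C_\eta$. The CR rate $F(R)$ is achievable without local randomness over a noiseless link of rate $R$ \cite[Thm.~4.1]{AC}. Send the message of that protocol with an outage code. With probability at least $1-\eta$ over $G$, this adds at most $\theta$ to the disagreement probability. Letting $R\uparrow C_\eta$ completes the proof.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Replacing $G$, $t_i$ and $\xi$ by $G/\gamma_0$, $t_i/\sqrt P$ and $\xi/(\gamma_0\sqrt P)$ preserves $C_\eta$, $\Cb$, $\rho_k$ and the classes $\cF_k$. So in this section $\gamma_0=P=1$. We will use the standard bound
\begin{equation}\label{eq:dual}
I(V;V+\omega)\le\E\,D(h_V\|Q).
\end{equation}
Here $\omega$ has density $h$ and is independent of $V$, and $Q$ is any density. Equality holds when $Q$ is the density of $V+\omega$.

\begin{lemma}\label{lem:cover}
For $\delta>0$ and $1\le\beta\le B$,
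\[
E_k(\delta,B)\le24\,\delta^{-k}\qquad\text{and}\qquad E_k(\delta,B)\le E_k(\delta,\beta)+24\,\beta^{-2}\delta^{-k}.
\]
Consequently, $\rho_k(\ell)\le9\,\ell^{k/(k+2)}$.
\end{lemma}

\begin{proof}
For $\delta\ge1$, the list $\{0\}$ has energy zero. For $\delta<1$, take the moduli $\beta^{-1}(1+\delta/2)^{-i}$, $i\ge0$, that are at least $1/B$. Their squares sum to at most $3\beta^{-2}/\delta$. If $k=2$, combine each modulus with $\lceil2\pi/\delta\rceil\le8/\delta$ equally spaced phases. Every $g$ with $\beta\le|g|\le B$ then has $\Delta_k(gt)\le\delta$ for one of these points $t$. Taking $\beta=1$ gives the first bound. Adding the points to a $(\delta,\beta)$-list gives the second. Finally, $24(\ell/\rho)^{k/2}\le\rho$ for $\rho=9\ell^{k/(k+2)}$.
\end{proof}

\subsection{Converse Proof}
We first analyze Gaussian noise with holes. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $r\ge4$, let
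\[
\psi_r(z)=\chi\big(r\Delta_k(z/r)\big),\qquad \Upsilon_r(z)=e^{-r\Delta_k(z)}\,\mathbf 1\{\Delta_k(z)\le\tfrac12\}.
\]
Thus $\psi_r$ is a bump around the point $r$ if $k=2$, and around the circle of radius $r$ if $k=1$. It is smooth and vanishes for $|z|\le r-2$. Its first two derivatives are bounded by absolute constants.

\begin{lemma}\label{lem:holes}
There are absolute constants $c_1,c_2>0$ with the following property. Let $(r_j,\ell_j)$ be a finite or countable family with $r_j\ge4$, $\ell_j\ge5$ and $\sum_j\ell_je^{-r_j/2}\le c_1$. Let $\omega$ have the density
\[
h(z)\propto\exp\Big(-|z|^2-\sum_j\ell_j\psi_{r_j}(z)\Big).
\]
\begin{enumerate}
\item[(i)] The density $h$ is smooth, positive and in $\cF_k$. It satisfies $h\le2\varphi$, and its total variation distance from $\varphi$ is at most $\exp(-(\min_jr_j-2)^2)$.
\item[(ii)] If $V$ equals $r_j$ with probability $q\le e^{-\ell_j}$ and equals $0$ otherwise, then $I(V;V+\omega)\ge q\ell_j/4$.
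\item[(iii)] For all $x\in\C$, $\ D(h_x\|h)\le2|x|^2+c_2\sum_j\ell_j\Upsilon_{r_j}(x/r_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum in the exponent is locally finite and vanishes for $|z|\le\min_jr_j-2$. So the normalizing constant lies in $[\pi/2,\pi]$. Hence $h\le2\varphi$ everywhere and $h\ge\varphi$ on that disc. The distance bound follows from $\Pb[|N|\ge s]=e^{-s^2}$.

(ii) The disc $\{|z-r_j|\le1\}$ has probability at least $1-e^{-1}\ge1/2$ under $h_{r_j}$, and at most $2e^{-\ell_j}$ under $h$. Under the output density it has probability at most $3e^{-\ell_j}$. The equality case of \eqref{eq:dual} and data processing give
\[
I(V;V+\omega)\ge q\big(\tfrac12(\ell_j-\log3)-\log2\big)\ge q\ell_j/4 .
\]

(iii) We have $D(h_x\|h)=\E[\log h(\omega)-\log h(\omega+x)]$. Since $\nabla h$ is integrable, $\E\,\nabla\log h(\omega)=\int\nabla h=0$. Subtracting the linear term in $x$ therefore gives
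\[
D(h_x\|h)=|x|^2+\sum_j\ell_j\,\E\big[\psi_{r_j}(\omega+x)-\psi_{r_j}(\omega)-\langle\nabla\psi_{r_j}(\omega),x\rangle\big].
\]
By (i), $\Pb[|\omega|\ge s-3]\lesssim e^{-s}$ for all $s\ge0$.

If $|x|\le1$, the $j$-th bracket is $\lesssim|x|^2$ and vanishes unless $|\omega|\ge r_j-3$. So the sum is $\lesssim c_1|x|^2$.

If $|x|>1$, drop the terms $-\psi_{r_j}(\omega)$. The gradient terms contribute $\lesssim|x|\sum_j\ell_je^{-r_j}\le c_1|x|^2$. The map $z\mapsto r\Delta_k(z/r)$ is $1$-Lipschitz, so $\psi_r(\omega+x)\ne0$ requires $|\omega|\ge r\Delta_k(x/r)-2$. Thus
\[
\E\,\psi_{r_j}(\omega+x)\lesssim e^{-r_j\Delta_k(x/r_j)}.
\]
The indices with $\Delta_k(x/r_j)>1/2$ contribute $\lesssim c_1\le c_1|x|^2$. The remaining indices give the sum in (iii). Choosing $c_1$ small proves the claim.
\end{proof}

We now prove part (b). Let $M_0\ge96$ be a large absolute constant. If $\rho_k(\ell)\le M_0$, Gaussian noise with $\Cb=e^{-\ell}$ satisfies the claim for any $\kappa\ge M_0$. So assume that $\rho_k(\ell)>M_0$. Lemma~\ref{lem:cover} then gives $\ell\ge(M_0/9)^2$.

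\emph{Step 1: Choice of the scale.} Put $\rho=\rho_k(\ell)/2\geq 48$ and $w=\sqrt{\rho/\ell}$. By Lemma~\ref{lem:cover}, $w\le3\ell^{-1/4}\le1$. By \eqref{eq:rho}, some $B\ge1$ satisfies $E_k(Bw,B)>\rho$. If $B>\beta:=w^{-1/2}$, then Lemma~\ref{lem:cover} gives
\[
\rho<E_k(\beta w,B)\le E_k(\beta w,\beta)+24,
\]
and we replace $B$ by $\beta$. In both cases we obtain $1\le B\le w^{-1/2}$ such that
\begin{equation}\label{eq:hard}
E_k(\delta,B)>\rho/2,\qquad\text{where }\delta=Bw .
\end{equation}
Let $r=1/\delta$. Then $r\ge w^{-1/2}\ge\ell^{1/8}/2$. For $M_0$ large enough, Lemma~\ref{lem:holes} therefore applies to the single hole $(r,\ell)$. Let $\omega$ be the resulting noise.

\emph{Step 2: Choice of the noise level.} The function $s\mapsto\sup\{I(V;V+\omega):\E|V|^2\le s\}$ is nonnegative and concave. By \eqref{eq:dual}, Lemma~\ref{lem:holes}(iii) and $\Upsilon_r(z)\le4|z|^2$, it is at most a multiple of $s$. Hence it is continuous on $[0,\infty)$.

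Put $q=4e^{-\ell}/\ell$. By Lemma~\ref{lem:holes}(ii), the value of this function at $qr^2$ is at least $e^{-\ell}$. Choose $s\in(0,qr^2]$ at which the value is exactly $e^{-\ell}$, and let $\xi=\omega/\sqrt s$. Then $\Cb=e^{-\ell}$.

\emph{Step 3: A good input must hit the hole.} Let $T$ be a finitely valued input with $\Pb[I_G(T)\ge R]\ge1-\eta$. By \eqref{eq:formula}, it suffices to show that $R\lesssim\Cb/\rho$. We may assume $R>16\Cb/\rho$.

Put $T'=\sqrt s\,T/r$, so that $\E|T'|^2\le q$ and $I_g(T)=I(T';rgT'+\omega)$. For $|g|<B$, \eqref{eq:dual} and Lemma~\ref{lem:holes}(iii) give
\[
I_g(T)\le2B^2r^2q+c_2\ell\,\E\Upsilon_r(gT')=\frac{8\Cb}{\rho}+c_2\ell\,\E\Upsilon_r(gT').
\]
Hence every $g$ in $\cS=\{g:|g|<B,\ I_g(T)\ge R\}$ satisfies
\begin{equation}\label{eq:hit}
\E\Upsilon_r(gT')\ge\frac{R}{2c_2\ell}.
\end{equation}

\emph{Step 4: From the input to a list.} Note that $0\notin\cS$. Select points $g_1,g_2,\ldots\in\cS$ one at a time, for as long as possible, subject to $\Delta_k(g_j/g_i)>\delta$ for all $i<j$.

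Fix $z\in\C$ and consider the indices $j$ with $\Delta_k(g_jz)\le1/2$. They satisfy $|g_jz|\ge1/2$. To each of them attach the point $r(g_jz-1)\in\C$ if $k=2$, or $r(|g_jz|-1)\in\mathbb R$ if $k=1$. This point has modulus $r\Delta_k(g_jz)$. For $i<j$, the two points are at distance $r|g_iz|\Delta_k(g_j/g_i)>1/2$. The sum of $e^{-|y|}$ over a $\frac12$-separated set of points $y\in\C$ is bounded by an absolute constant. Therefore
\[
\sum_j|g_j|^{-2}\,\Upsilon_r(g_jz)\le4|z|^2\sum_j\Upsilon_r(g_jz)\lesssim|z|^2 .
\]
Substituting $z=T'$, taking expectations and using \eqref{eq:hit}, we obtain
\[
\sum_j|g_j|^{-2}\lesssim\frac{q\ell}{R}=\frac{4\Cb}{R}.
\]
Since $|g_j|<B$, the selection stops after finitely many steps. At that point every $g\in\cS$ has $\Delta_k(g/g_j)\le\delta$ for some $j$. So the points $1/g_j$ form a $(\delta,B)$-list. By \eqref{eq:hard}, $\rho\lesssim\Cb/R$. This proves part (b).

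\subsection{Direct Proof}
We need to express relative entropy through quantities that are Lipschitz in the Hellinger distance. The next lemma does this. It is an $L^2$ analogue of the known integral representations by hockey-stick divergences \cite{SV}.

\begin{lemma}\label{lem:div}
Let $u,v\ge0$ with $\|u\|=\|v\|=1$. Then
\[
2\int_1^\infty\|(u-\tau v)_+\|^2\,\frac{d\tau}{\tau}\ \le\ D(u^2\|v^2)\ \le\ 2\|u-v\|^2+2\int_1^\infty\|(u-\tau v)_+\|^2\,\frac{d\tau}{\tau}.
\]
\end{lemma}

\begin{proof}
The divergence is the integral of the nonnegative function $2u^2\log(u/v)-u^2+v^2$. Let
\[
\Lambda(s)=\int_1^s\Big(1-\frac1y\Big)^2\frac{dy}{y}=\log s+\frac2s-\frac1{2s^2}-\frac32 .
\]
Wherever $u,v>0$, we have
\[
2u^2\log(u/v)-u^2+v^2=2(u-v)^2+2u^2\Lambda(u/v).
\]
If $u\ge v$, the substitution $y=u/(\tau v)$ shows that $\int_1^\infty(u-\tau v)_+^2\,d\tau/\tau=u^2\Lambda(u/v)$. If $u<v$, this integral is zero and $\Lambda(u/v)\le0$. So both inequalities hold pointwise. They also hold where $u$ or $v$ vanishes. Now integrate over $\C$.
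\end{proof}

Let $f\in\cF_k$ with $e^{-\ell}\le\Cb<\infty$, and let $\rho>\rho_k(\ell)$. Put
\[
R=\frac{\Cb}{M\rho},
\]
where $M$ is a large absolute constant. No implied constant below depends on $M$. We show that $C_\eta\ge R/2$, which gives part (a) as $\rho\downarrow\rho_k(\ell)$.

\emph{Step 1: Either the Gaussian input suffices, or the noise can be smoothed.} For independent $V$, $V'$ and $\xi$, the chain rule gives
\begin{equation}\label{eq:chain}
I(V;V+\xi)\le I(V+V';V+V'+\xi)=I(V;V+V'+\xi)+I(V';V'+\xi).
\end{equation}
This is the device behind the bound of Zamir and Erez \cite{ZE}. Let $J(b)=I(N;bN+\xi)$ for $b>0$, so that $I_g(N)=J(|g|)$. By \eqref{eq:chain}, $J$ is nondecreasing. By lower semicontinuity, $J(b)=I(N;N+\xi/b)\to\infty$ as $b\to\infty$.

If $J(1)\ge R$, Lemma~\ref{lem:code} with $\cS=\{|g|\ge1\}$ finishes the proof. Otherwise there is $b\ge1$ with
\begin{equation}\label{eq:b}
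J(b)<R\le J(2b).
\end{equation}
Let $h$ now denote the density of $\zeta=N+\xi/b$, and put $u_x=\sqrt{h_x}$. Differentiating the Gaussian convolution gives $\nabla\log h(z)=-2\,\E[N\mid\zeta=z]$. Any distribution with mean $a$ has divergence at least $|a|^2$ from $\varphi$. Applying this to the conditional distribution of $N$ given $\zeta$, we get
\[
\|\nabla u_0\|^2=\E\big|\E[N\mid\zeta]\big|^2\le I(N;\zeta)=J(b)<R .
\]
Consequently,
\begin{equation}\label{eq:lip}
\|u_x-u_y\|\le\sqrt R\,|x-y|\qquad\text{for all }x,y\in\C .
\end{equation}

\emph{Step 2: The smoothed noise has a hole.} For $r\ge16$, define
\[
A_r(x)=\Big(\int_2^{r/4}\|(u_x-\tau u_0)_+\|^2\,\frac{d\tau}{\tau}\Big)^{1/2}.
\]
This is large when the shift $x$ moves much of the noise into a region where $h$ is small. We claim that, for $M$ large enough, there is a point $x_0$ with
\begin{equation}\label{eq:peak}
r:=|x_0|\ge16\qquad\text{and}\qquad A_r(x_0)^2\ge c_3\,\Cb\,b^2r^2,
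\end{equation}
where $c_3>0$ does not depend on $M$.

Let $\nu(y)=\frac2\pi(1+|y|^2)^{-3}$. This density has mean zero and second moment one. Put $Q=\frac12h+\frac12\,h*\nu$. By \eqref{eq:lip} and convexity of the squared Hellinger distance,
\begin{equation}\label{eq:hell}
\|u_x-\sqrt Q\|^2\le\tfrac12R|x|^2+\tfrac12R(|x|^2+1)\le R(1+|x|^2).
\end{equation}
We also have $(1+|y|)^{-6}\lesssim(\varphi*\nu)(y)$ and
\[
\varphi(y-x)\lesssim(1+|y-x|)^{-6}\le(1+|x|)^6(1+|y|)^{-6}.
\]
Convolving with the distribution of $\xi/b$ gives $h_x\lesssim(1+|x|)^6Q$. Hence $u_x\le\tau_x\sqrt Q$, where $\tau_x$ is $(1+|x|)^3$ times an absolute constant that we take to be at least $4$.

Apply the upper bound of Lemma~\ref{lem:div} to $u_x$ and $\sqrt Q$. The integrand $\|(u_x-\tau\sqrt Q)_+\|^2$ has three properties:
\begin{itemize}
\item it vanishes for $\tau\ge\tau_x$;
\item it is at most $R(1+|x|^2)$ for $\tau\ge1$, by \eqref{eq:hell};
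\item it is at most $\|(u_x-\frac\tau2u_0)_+\|^2$, because $Q\ge h/2$.
\end{itemize}
For $|x|<16$, the first two properties give $D(h_x\|Q)\lesssim R$. For $|x|\ge16$, we use the second property on $[1,4]$ and the third on $[4,\tau_x]$. This gives
\[
D(h_x\|Q)\lesssim R(1+|x|^2)+\int_2^{\tau_x}\|(u_x-\tau u_0)_+\|^2\,\frac{d\tau}{\tau}\lesssim R(1+|x|^2)+A_{|x|}(x)^2 .
\]
The last step holds because $\|(u_x-\tau u_0)_+\|$ is nonincreasing in $\tau$, and $\log(\tau_x/2)\lesssim\log(|x|/8)$ for $|x|\ge16$.

For any input $T$, \eqref{eq:chain} with $V'=bN$ and \eqref{eq:dual} give
\[
I_1(T)\le J(b)+I(T;T/b+\zeta)\le R+\E\,D(h_{T/b}\|Q).
\]
Since $\E|T/b|^2\le b^{-2}\le1$, it follows that
\[
\Cb\lesssim R+\frac1{b^2}\sup_{|x|\ge16}\frac{A_{|x|}(x)^2}{|x|^2}.
\]
As $R\le\Cb/M$, the first term can be absorbed into the left-hand side when $M$ is large. This proves \eqref{eq:peak}.

\emph{Step 3: The hole is wide.} We have $A_r(x_0)^2\le\log r\le r$. Together with \eqref{eq:peak} and $\Cb\ge e^{-\ell}$, this gives $r\le e^\ell/c_3$. Hence $\log r\lesssim\ell$. By \eqref{eq:lip} and Minkowski's inequality,
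\begin{equation}\label{eq:Alip}
|A_r(x)-A_r(y)|\le\sqrt{R\log r}\;|x-y| .
\end{equation}
Put $B=2b$ and $\delta=B\sqrt{\rho/\ell}$. Then
\[
(R\log r)\,\delta^2r^2=\frac{4\log r}{M\ell}\,\Cb\,b^2r^2\lesssim\frac{A_r(x_0)^2}{M}.
\]
For $M$ large, we therefore have $\sqrt{R\log r}\;\delta r\le A_r(x_0)/2$. Since $A_r(0)=0$, \eqref{eq:Alip} also gives $A_r(x_0)\le\sqrt{R\log r}\;r$, and so $\delta\le1/2$. A further application of \eqref{eq:Alip} yields
\begin{equation}\label{eq:wide}
A_r(zx_0)\ge\tfrac12A_r(x_0)\qquad\text{whenever }\Delta_k(z)\le\delta .
\end{equation}
For $k=1$ we use here that $h$ is circularly symmetric, so that $A_r(zx_0)=A_r(|z|x_0)$.

\emph{Step 4: From a list to an input.} By \eqref{eq:rho}, there is a $(\delta,B)$-list $\cT$ with energy at most $2\rho$. If $|t|<1/(2B)$, then $\Delta_k(gt)>1/2\ge\delta$ for all $|g|<B$, so we may delete all such points $t$. The list remains nonempty, because $B>\gamma_0$ implies $\Pb[|G|\ge B]<1-\eta$. It now satisfies $|\cT|\le8B^2\rho=32b^2\rho$. Put
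\[
p=\frac1{2\rho b^2r^2},\qquad q=p\,|\cT|\le\frac{16}{r^2}.
\]
Let $T_0$ take each value $bx_0t$, $t\in\cT$, with probability $p$, and the value $0$ otherwise. Then $\E|T_0|^2\le1$. The distribution of $T_0$ is the uniform mixture of $|\cT|$ on-off distributions, each of which is on with probability $q$.

Suppose that $\Delta_k(gt)\le\delta$ for some $t\in\cT$. Put $x=gtx_0$ and $Q'=(1-q)h+qh_x$. Data processing, concavity in the input distribution and the equality case of \eqref{eq:dual} give
\[
I_g(T_0)\ge I(T_0;gT_0/b+\zeta)\ge\frac{q}{|\cT|}\,D(h_x\|Q')=p\,D(h_x\|Q').
\]
We have $\sqrt{Q'}\le u_0+(4/r)u_x$. For $1\le\tau\le r/8$, this implies $u_x-\tau\sqrt{Q'}\ge\frac12(u_x-2\tau u_0)$. The lower bound of Lemma~\ref{lem:div} now gives $D(h_x\|Q')\ge\frac12A_r(x)^2$. By \eqref{eq:wide} and \eqref{eq:peak},
\[
I_g(T_0)\ge\frac p8\,A_r(x_0)^2\ge\frac{c_3\Cb}{16\rho}\ge R,
\]
provided that $M\ge16/c_3$.

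For $|g|\ge B$, \eqref{eq:b} gives $I_g(N)\ge R$. Let the distribution of $T$ be the average of those of $T_0$ and $N$. By concavity, $I_g(T)\ge R/2$ on the set
\[
\cS=\{g:|g|\ge B\}\cup\bigcup_{t\in\cT}\{g:\Delta_k(gt)\le\delta\}.
\]
This set is closed, omits zero and has probability at least $1-\eta$. Lemma~\ref{lem:code} gives $C_\eta\ge R/2$, and Theorem~\ref{thm:main} follows.

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}
We no longer normalize $\gamma_0$ and $P$. Apply Lemma~\ref{lem:holes} with
\[
r_j=2^j,\qquad \ell_j=r_j^{k+2},\qquad j\ge j_0 .
\]
Choose $j_0$ so large that the hypotheses hold and the distance in part (i) is at most $\varepsilon$. Let $f$ be the resulting density. It is bounded and has finite variance, so $\Cb<\infty$. Since $G$ has a density and $\eta>0$, we have $\gamma_0>0$.

We first bound $\Cb$ from below. Let $s=\gamma_0^2P$ be small, and let $j$ be the largest index with $\ell_j\le\log(1/s)$. Then $\ell_j\ge\frac1{16}\log(1/s)$. Lemma~\ref{lem:holes}(ii) applies with $q=s/r_j^2\le e^{-\ell_j}$ and gives
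\begin{equation}\label{eq:fixedlow}
\Cb\ge\frac{s\,\ell_j}{4r_j^2}=\frac s4\,\ell_j^{k/(k+2)}=\Omega\Big(P\big(\log\tfrac1P\big)^{k/(k+2)}\Big).
\end{equation}

Next we bound $C_\eta$ from above. Let $\mu$ bound the density of $G$, and choose $B$ with $\Pb[|G|\ge B]\le(1-\eta)/2$. Note that $\int_\C\Upsilon_r\lesssim r^{-k}$. For $t\ne0$, a change of variables gives
\[
\ell_j\,\E\big[\Upsilon_{r_j}(Gt/r_j)\,\mathbf 1\{|G|<B\}\big]\lesssim\ell_j\,\mu\,\frac{r_j^2}{|t|^2}\,r_j^{-k}=\frac{\mu\,r_j^4}{|t|^2}.
\]
The left-hand side vanishes unless $r_j\le2B|t|$. Its sum over $j$ is therefore $\lesssim\mu B^4|t|^2$, and this also holds for $t=0$.

Now let $T$ be a finitely valued input with $\Pb[I_G(T)\ge R]\ge1-\eta$. By \eqref{eq:dual} and Lemma~\ref{lem:holes}(iii),
\[
\tfrac12(1-\eta)R\le\E\big[I_G(T)\,\mathbf 1\{|G|<B\}\big]\lesssim(B^2+\mu B^4)\,P .
\]
By \eqref{eq:formula}, $C_\eta=O(P)$.

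Finally, \eqref{eq:fixedlow} shows that $\Cb\ge P$ for small $P$. Theorem~\ref{thm:main}(a) with $\ell=\log(1/P)$ and Lemma~\ref{lem:cover} then give
\[
\Cb\le9\kappa\,\big(\log\tfrac1P\big)^{k/(k+2)}\,C_\eta .
\]
Combined with $C_\eta=O(P)$, this gives the upper bound on $\Cb$. Combined with \eqref{eq:fixedlow}, it gives $C_\eta=\Omega(P)$.

\section{Proof of Corollaries \ref{cor:rho} and \ref{cor:cr}}\label{sec:cor}
\subsection{Proof of Corollary \ref{cor:rho}}
We again take $\gamma_0=1$. Part (a) is contained in Lemma~\ref{lem:cover}, and it gives the upper bounds in (b).

For the upper bound in (c), let $\delta\le1$ and take a maximal $\delta$-separated subset of the part of the support where $|g|\ge1$. By regularity it has $O(\delta^{-d})$ points. Their reciprocals form a $(\delta,B)$-list for every $B$. So $E_2(\delta,B)=O(\delta^{-d})$ uniformly in $B$, and $\rho_2(\ell)=O(\ell^{d/(d+2)})$.

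For the lower bounds in (b) and (c), fix $B\ge1$ with $\Pb[|G|\ge B]\le(1-\eta)/2$, and let $\delta\le1/2$. In a $(\delta,B)$-list, only points with $|t|\ge1/(2B)$ can satisfy $\Delta_k(gt)\le\delta$ for some $|g|<B$. The sets $\{g:\Delta_k(gt)\le\delta\}$ of these points must together have probability at least $(1-\eta)/2$. Each such set is a disc of radius at most $2B\delta$ if $k=2$, and an annulus of area at most $16\pi B^2\delta$ if $k=1$.

In case (b), absolute continuity bounds the area of their union from below, so there are $\Omega(\delta^{-k})$ such points. In case (c), each disc has probability $O(\delta^d)$, so there are $\Omega(\delta^{-d})$. Writing $d=k$ in case (b), we get $E_k(\delta,B)=\Omega(\delta^{-d})$ in both cases. Any $\rho$ that meets the condition in \eqref{eq:rho} therefore satisfies either $B\sqrt{\rho/\ell}>1/2$ or $\rho=\Omega((\ell/\rho)^{d/2})$. Each alternative gives $\rho=\Omega(\ell^{d/(d+2)})$.

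For (d), suppose first that $\mathcal A$ exists. Then $\{1/g:g\in\mathcal A,\ |g|<B\}$ is finite and is a $(\delta,B)$-list for every $\delta$. Its energy is at most $\sum_{g\in\mathcal A}|g|^{-2}$, so $\rho_2$ is bounded.

Conversely, suppose that $\rho_2(\ell)<\rho$ for all $\ell$. Then $E_2(\delta,B)\le\rho$ for all $\delta$ and $B$. For each $m$, take a $(1/m,m)$-list with energy at most $2\rho$. Order its points as $t_{m,1},t_{m,2},\ldots$ by decreasing modulus and pad with zeros, so that $|t_{m,i}|^2\le2\rho/i$. Along a subsequence, $t_{m,i}\to t_i$ for every $i$, and $\sum_i|t_i|^2\le2\rho$.

With probability at least $1-\eta$, the gain lies in the event of Definition~\ref{def:rho} for infinitely many $m$ in this subsequence. For such a gain $g$ and such $m>\max\{2,|g|\}$, we have $|gt_{m,i}-1|\le1/m$ for some $i\le8\rho|g|^2$. One index $i$ recurs infinitely often, and so $gt_i=1$. Hence $\mathcal A=\{1/t_i:t_i\ne0\}$ has the required properties.

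\subsection{Proof of Corollary \ref{cor:cr}}
By Theorem~\ref{thm:coding}, $C_{\eta,CR}=F(C_\eta)$. Since $F$ is concave and nonnegative, $F(R/a)\ge F(R)/a$ for $a\ge1$. With Theorem~\ref{thm:main}(a), this proves the first claim. Since $F(H(X))=H(X)$, it also gives $F(R)\ge R$ for $R\le H(X)$.

The channel $P_{Y|X}$ is a degraded version of an erasure channel with erasure probability $\lambda$. Hence $I(U;Y)\le(1-\lambda)I(U;X)$ for every Markov chain $U-X-Y$. For $\lambda>0$ we conclude that
\[
R\le F(R)\le R/\lambda\qquad\text{for }0\le R\le H(X).
\]
The other two claims now follow from Theorems~\ref{thm:main}(b) and~\ref{thm:fixed}.

\section{Conclusion}\label{sec:concl}
We have studied how far the outage formulas for Gaussian slow fading extend to i.i.d.\ noise with an arbitrary density, assuming a positive outage quantile. The relation $C_{\eta,CR}=F(C_\eta)$ always survives. The equality $C_\eta=\Cb$ does not, and its worst-case failure is given, up to absolute constants, by a covering quantity of the state distribution. For Rayleigh fading, the loss is of order $(\log(1/\Cb))^{1/2}$, or $(\log(1/\Cb))^{1/3}$ under circular symmetry, and it already occurs for noise that is nearly Gaussian in total variation. We have not optimized the constants, and the growth is slow, so the results describe the low-rate limit. Noise with memory and multiple antennas are not covered here.

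\begin{thebibliography}{99}
\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. Part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, 1998.
\bibitem{survey} R.~Ezzine, M.~Wiese, W.~Labidi, C.~Deppe, and H.~Boche, ``Common randomness: A key enabler of trustworthy 6G communication systems,'' arXiv:2609.18574, 2026.
\bibitem{EWDB} R.~Ezzine, M.~Wiese, C.~Deppe, and H.~Boche, ``Common randomness generation over slow fading channels,'' in \emph{Proc. IEEE ISIT}, 2021; arXiv:2102.01197.
\bibitem{EWDB2} R.~Ezzine, M.~Wiese, C.~Deppe, and H.~Boche, ``Outage common randomness capacity characterization of multiple-antenna slow fading channels,'' in \emph{Proc. IEEE ITW}, 2021; arXiv:2105.06451.
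\bibitem{EWDB3} R.~Ezzine, M.~Wiese, C.~Deppe, and H.~Boche, ``Message transmission and common randomness generation over MIMO slow fading channels with arbitrary channel state distribution,'' arXiv:2210.11932, 2022.
\bibitem{YDKP} W.~Yang, G.~Durisi, T.~Koch, and Y.~Polyanskiy, ``Quasi-static multiple-antenna fading channels at finite blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.
\bibitem{YLST} J.~W. Yoo, T.~Liu, S.~Shamai (Shitz), and C.~Tian, ``Worst-case expected-capacity loss of slow-fading channels,'' arXiv:1208.4790, 2012.
\bibitem{EGL} M.~Effros, A.~Goldsmith, and Y.~Liang, ``Capacity definitions for general channels with receiver side information,'' arXiv:0804.4239, 2008.
\bibitem{ZE} R.~Zamir and U.~Erez, ``A Gaussian input is not too bad,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~6, 2004.
\bibitem{verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, 1990.
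\bibitem{posner} E.~C. Posner, ``Random coding strategies for minimum entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~4, 1975.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.
\bibitem{SV} I.~Sason and S.~Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.
\end{thebibliography}

\end{document}
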